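# A Square Gaussian Sketch Suffices for Refined Sketch Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Refined Sketch Newton computes a Newton direction from one sketch of the Hessian and several exact Hessian-vector products. Its analysis requires a subspace embedding, so the number of sketched rows $m$ must exceed the dimension $p$ by a constant factor. We study how far this can be improved for Gaussian sketches in exact arithmetic. We construct a refinement procedure that needs no oversampling. With $m=p$, and for every positive definite Hessian, it reaches relative error $\epsilon$ in the Hessian norm with constant probability after $O(\log(2p/\epsilon))$ products. When $p/m$ tends to a constant in $(0,1)$, its rate is strictly better than $p/m$, the optimal rate of first-order methods preconditioned by the sketched Hessian. We also prove lower bounds for all adaptive randomized algorithms. For $p\ge8$, $\epsilon\le1/p$ and unrestricted condition number, the optimal number of products is, up to absolute multiplicative and additive constants,

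$$\min\Big\{p,\ (p-m)_+ +\frac{\log(1/\epsilon)}{\log(2+m/p)}\Big\}.$$

## 1 Introduction

Many learning problems take the form

$$\min_{x\in\mathbb R^p}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad n\gg p,$$

with Hessian $H=B^TB$ for an available $n\times p$ matrix $B$. A Newton step solves

$$Hv=g,\qquad g=\nabla F(x).\tag{1}$$

Forming $H$ is expensive, whereas a product $Hv$ takes one pass over the data. Sketched Newton methods replace $H$ by a multiple of $W=(SB)^T(SB)$, where $S$ is a random matrix with $m$ rows [21].

Ye, Luo and Zhang [25] combined these two resources in *Refined Sketch Newton* (ReSkeNewton). At each Newton step, it keeps one sketch and uses exact products to refine the solution of (1). This gives superlinear or quadratic convergence with a fixed sketch size. Its inner loop relies on a two-sided spectral approximation of $H$, which for a Gaussian sketch requires $m\ge(1+\Omega(1))p$.

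Later work suggests that such oversampling is unavoidable. Lacotte and Pilanci [14] proved that, in the proportional limit, the best first-order method preconditioned by $W$ has squared relative error exactly $(p/m)^T$ after $T$ steps. This rate tends to one as $m$ approaches $p$. Three questions arise.

1. Can refinement remain fast when $m=p$, where the sketch is a very poor approximation of the Hessian?
2. Is $p/m$ the best rate that one Gaussian sketch allows?
3. For a given sketch size, how many products does every algorithm need?

Our contributions are as follows. All of them concern Gaussian sketches and exact arithmetic.

1. We introduce *path refinement*. For every $H\succ0$ and every $m$, it solves (1) to relative error $\epsilon$, with probability $1-\delta$, using $(p-m)_++O(\log(2p/(\epsilon\delta)))$ products (Corollary 3). This does not come from a better preconditioner. At $m=p$, every preconditioner computed from the sketch has condition number $\Omega(p)$ on some instance, with constant probability (Theorem 9).
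2. If $p/m\to\gamma\in(0,1)$, path refinement has a rate strictly below $\gamma$ (Theorem 4). The prefactor is dimension-free for an isotropic initial error, and has mean $O(p)$ in the worst case.
3. If the condition number is unrestricted, $p-m-1$ products are necessary for any fixed relative error below one (Theorem 6). A second lower bound limits the gain per product (Theorem 7). Together these determine the complexity up to constants for all $m$, when $p\ge8$ and $\epsilon\le1/p$ (Theorem 8).

### 1.1 Related Work

Sketched preconditioners go back to Rokhlin and Tygert [22]. Meng, Saunders and Mahoney [16] developed the Gaussian version. The closest result to ours is [14, Theorem 2]. It concerns methods whose iterates lie in the initial point plus $W^{-1}$ times the span of earlier gradients. Path refinement lies outside this class.

Other approaches use different resources. Hessian averaging [18] accumulates fresh sketches. Subedi, Snahoshchenko and Zhao [24] treat sketches below the effective dimension by filtering and averaging over many workers. Epperly and Webber [11] give sharp bounds for sketch-and-solve, which has no refinement stage. Jin, Karmarkar, Sidford and Wang [13] give upper bounds that trade component samples against full passes.

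Without a sketch, randomized lower bounds for linear systems were proved by Simchowitz [23], by Braverman, Hazan, Simchowitz and Woodworth [5], and by Dereziński, Epperly and Meyer [10], who build on Chewi et al. [6]. Our lower bounds adapt an idea of [5]: the unobserved Schur complement of a Wishart matrix remains Wishart. We combine it with the classical conjugacy of the inverse Wishart prior.

The upper bound also draws on existing ideas. Reweighting the Cholesky factor of a sample covariance is due to James and Stein [12]. Summing an iteration through a conformal map is classical [19]. Marcus, Spielman and Srivastava [15] describe random rank-one updates of determinants by differential operators, and our moving expansion point resembles the barrier of [3]. Bordenave, Chafaï and García-Zelada [4] control spectra through second moments of characteristic polynomials. Our contribution is the particular path of weights and the moment bound along it.

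## 2 Notation and Preliminaries

### 2.1 Notation

We write $\|v\|_H=(v^THv)^{1/2}$ and $a_+=\max(a,0)$. The Frobenius norm is $\|\cdot\|_F$, and $\operatorname{adj}$ is the adjugate. For a matrix with positive eigenvalues, $\kappa(\cdot)$ is the ratio of the largest to the smallest. For $g\ne0$, put

$$v_*=H^{-1}g,\qquad \operatorname{err}(v)=\frac{\|v-v_*\|_H}{\|v_*\|_H}.$$

Convergence rates refer to the squared error.

### 2.2 Gaussian sketching matrices

The entries of $S$ are independent $N(0,1)$ variables. Hence $Z=SB$ has $m$ independent $N(0,H)$ rows, and $W=Z^TZ$ has the Wishart law $\mathcal W_p(m,H)$. For $\nu\ge q$, the density of $\mathcal W_q(\nu,\Sigma)$ is proportional to $(\det\Theta)^{(\nu-q-1)/2}e^{-\operatorname{tr}(\Sigma^{-1}\Theta)/2}$.

We use three standard facts. The first two are in [17, Section 3.2], and the third is in [8].

**(F1)** Let $m\ge p$ and let $L$ be the lower Cholesky factor of a $\mathcal W_p(m,I)$ matrix. Its entries are independent, with $L_{jj}^2\sim\chi^2_{m-j+1}$ and $L_{ij}\sim N(0,1)$ for $i>j$.

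**(F2)** Let $\Theta\sim\mathcal W_q(\nu,\Sigma)$ with $\nu\ge q$. Then $g^T\Theta g/g^T\Sigma g\sim\chi^2_\nu$ for fixed $g\ne0$. Suppose $\Sigma=I$, and partition $\Theta$ after its first row and column. Then $\Theta_{22}\sim\mathcal W_{q-1}(\nu,I)$ and $\Theta_{21}\mid\Theta_{22}\sim N(0,\Theta_{22})$. This pair is independent of $\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{21}$.

**(F3)** For $m\ge p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $2\sqrt p$ of $\sqrt m$ with probability at least $1-2e^{-p/2}$.

## 3 Inexact Newton

The following result reduces local convergence to the accuracy with which (1) is solved.

**Theorem 1** ([9]; [20, Section 7.1]). *Let $\nabla^2F$ be continuous near a minimizer $x^*$ and positive definite at $x^*$. Suppose $x^{(t+1)}=x^{(t)}-v^{(t)}$, where*

$$\|\nabla^2F(x^{(t)})v^{(t)}-\nabla F(x^{(t)})\|\le\eta_t\|\nabla F(x^{(t)})\|,\qquad 0<\eta_t\le\tfrac12.\tag{2}$$

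*If $x^{(0)}$ is close enough to $x^*$, the iterates converge to $x^*$. Convergence is superlinear if $\eta_t\to0$. It is quadratic if the Hessian is Lipschitz near $x^*$ and $\eta_t=O(\|\nabla F(x^{(t)})\|)$.*

We therefore study a single system. A *refinement algorithm* receives $g$ and $Z$, but not $S$ or $B$ separately. It makes at most $T$ adaptive queries $v\mapsto Hv$ and returns a vector. It may use randomness and unlimited computation.

Let $T^*(p,m,\epsilon)$ be the least $T$ for which some such algorithm achieves $\operatorname{err}\le\epsilon$ with probability at least $2/3$, for every $H\succ0$ and $g\ne0$. Querying the coordinate vectors shows that $T^*\le p$.

## 4 Path-Refined Sketch Newton

### 4.1 Algorithm Description

Assume first that $m>p$, and let $W=CC^T$ be the lower Cholesky factorization. For a scalar parameter $c$, define

$$N_j=m-j+1,\qquad y_j(c)=\prod_{i=1}^j\Big(1-\frac c{N_i}\Big)\qquad(0\le j\le p),$$

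$$w_j(c)=\frac{c(1+c)}{(1-c)\big(N_jy_j(c)+cN_py_p(c)\big)},\qquad D(c)=\operatorname{diag}(w_1(c),\dots,w_p(c)).\tag{3}$$

Consider the regularization path

$$v(c)=\big(H+CD(c)C^T\big)^{-1}g.$$

It joins $v(1)=0$ to $v(0)=v_*$. Expand

$$D(1-s)^{-1}=\sum_{i\ge1}E_is^i,\qquad v(1-s)=\sum_{k\ge1}d_ks^k.$$

The diagonal matrices $E_i$ depend only on $m$ and $p$. The identity $v=C^{-T}D^{-1}C^{-1}(g-Hv)$ shows that $v(c)$ is analytic near $c=1$ and gives a recursion for the $d_k$. We return the best vector in their span.

> **Algorithm 1: Path refinement**
>
> 1. **Input:** $g$ and $Z$. Factor $Z^TZ=CC^T$ and set $r_0=C^{-1}g$.
> 2. **For** $k=1,2,\dots$ until termination:
>    - Set $d_k=C^{-T}\sum_{i=1}^kE_ir_{k-i}$.
>    - Query $Hd_k$ and set $r_k=-C^{-1}Hd_k$.
>    - Let $v_k$ minimize $\frac12v^THv-g^Tv$ over $\operatorname{span}\{d_1,\dots,d_k\}$.

Each iteration uses one product. The minimization and the residual $Hv_k-g$ require only stored products.

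**Theorem 2.** *Let $m\ge p+99$ and $H\succ0$. There is a random variable $\Gamma$ with*

$$\mathbb E\Gamma\le3\cdot10^4\,(m+1)\Big(\frac{m+1}{m-p+1}\Big)^{10}$$

*such that, almost surely, $\operatorname{err}(v_T)^2\le\Gamma\cdot0.975^T$ for all $g\ne0$ and all $T\ge1$.*

A missing row can be replaced by one product. Query the first $k$ coordinate vectors, which reveals the blocks $H_{11}$ and $H_{21}$. Partition $g$ and the columns of $Z$ accordingly, and put

$$H'=H_{22}-H_{21}H_{11}^{-1}H_{12},\quad g'=g_2-H_{21}H_{11}^{-1}g_1,\quad Z'=Z_2-Z_1H_{11}^{-1}H_{12}.\tag{4}$$

Then $Z'$ is an $m$-row Gaussian sketch for $H'$, whose dimension is $p-k$.

**Corollary 3.** *Let $m\ge0$, $H\succ0$ and $\epsilon,\delta\in(0,1)$. Elimination (4) followed by Algorithm 1 achieves $\operatorname{err}\le\epsilon$, with probability at least $1-\delta$, using at most*

$$(p-m)_++100+40\log\frac{3\cdot10^6(1+p/100)^{11}}{\delta\epsilon^2}$$

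*products.*

Path refinement also improves the rate when the sketch is oversampled. For $\gamma\in(0,1)$, let

$$\Lambda=\log\frac1{1-\gamma},\qquad b=\sqrt{\frac1\Lambda+\frac1{12}},\qquad
\rho(\gamma)=\begin{cases}\big(b+\frac1{4b}\big)^{-2},&\Lambda\le4,\\[2pt] 0.975,&\Lambda>4.\end{cases}$$

**Theorem 4.** *For every $\gamma\in(0,1)$, we have $\rho(\gamma)<\gamma$. Suppose $p\to\infty$ and $p/m\to\gamma$, and fix $\rho>\rho(\gamma)$. There is a constant $K=K(\gamma,\rho)$ such that the following hold for all large $p$ and every $H\succ0$.*

1. *Almost surely, $\operatorname{err}(v_T)^2\le\Gamma\rho^T$ for all $g\ne0$ and $T\ge1$, where $\mathbb E\Gamma\le Kp$.*
2. *If $H^{-1/2}g$ is uniform on a sphere and independent of the sketch, then $\mathbb E\operatorname{err}(v_T)^2\le K\rho^T$ for all $T\ge1$.*

The resulting Newton method draws one sketch at each iterate and refines until (2) holds.

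**Corollary 5.** *Under the assumptions of Theorem 1, this method with exactly $p$ Gaussian rows per iterate has the superlinear and quadratic convergence stated there. Every inner loop terminates almost surely. With probability at least $1-\delta$, the loop at step $t$ uses*

$$O\Big(\log\frac{p\,\kappa(\nabla^2F(x^{(t)}))}{\eta_t\delta}\Big)$$

*products.*

### 4.2 Algorithm Analysis

If $D(c)$ were a multiple of the identity, Algorithm 1 would be conjugate gradient preconditioned by $W$. The poles of that path approach an endpoint as $p/m\to1$, so continuing it from one endpoint to the other becomes slow.

In (3), the weights behave roughly like a common factor times $N_j^{-(1+c)}$. Their exponent therefore changes along the path. We write $v(c)$ as an adjugate divided by a determinant and normalize both by an explicit function. Lemma 12 gives a polynomial bound on the second moment of the normalized adjugate, on a complex curve that surrounds $[0,1]$ and does not depend on $p$. A change of variable then yields a series for $v_*$ with a fixed geometric rate. Its partial sums lie in the spans searched by Algorithm 1.

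### 4.3 Application Range

The upper bounds need no assumption on the spectrum of $H$, and the algorithm has no step size to tune. The condition number enters Corollary 5 only because (2) uses the Euclidean residual.

The analysis does use the exact Gaussian law, and we do not study rounding errors. The constants are large: Corollary 3 improves on the trivial bound $p$ only when $p$ is in the thousands. Our results concern rows and products, and we make no claim about practical running time.

### 4.4 Comparison with Previous Work

**Table 1.** Products sufficient for relative error $\epsilon$, with no bound on $\kappa(H)$.

| Method | Gaussian rows | Products |
|---|---|---|
| Conjugate gradient | $0$ | $p$ |
| ReSkeNewton [25], distortion $\epsilon_0<1/2$ | $O(p/\epsilon_0^2)$ | $O(1+\log(1/\epsilon)/\log(1/\epsilon_0))$ |
| Optimal preconditioned method [14] (mean square, fixed $\theta>0$, $p\to\infty$) | $(1+\theta)p$ | $\lceil2\log(1/\epsilon)/\log(1+\theta)\rceil$ |
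| Path refinement | $p$ | $O(\log(2p/\epsilon))$ |
| Path refinement | $m<p$ | $p-m+O(\log(2p/\epsilon))$ |

## 5 Beyond Path Refinement: Lower Bounds

### 5.1 Arbitrary Refinement Algorithms

Below $p$ rows, the exchange of one row for one product cannot be improved.

**Theorem 6.** *Let $T\le p-m-2$ and $\epsilon,\delta\in(0,1)$. For every refinement algorithm with $T$ products, there is an instance on which $\mathbb P(\operatorname{err}\le\epsilon)\le\delta$.*

The next result limits the rate at every sketch size.

**Theorem 7.** *Let $p\ge8$, $m\ge0$, $T+1\le p/2$ and $\epsilon>0$. For every refinement algorithm with $T$ products, there is an instance on which*

$$\mathbb P(\operatorname{err}\le\epsilon)\le2\epsilon\,(6+4m/p)^{(T+1)/2}.$$

These bounds match our upper bounds at high accuracy, which is the regime a superlinear Newton method eventually enters.

**Theorem 8.** *For $p\ge8$, $m\ge0$ and $0<\epsilon\le1/p$,*

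$$1+T^*(p,m,\epsilon)=\Theta\Big(1+\min\Big\{p,\ (p-m)_++\frac{\log(1/\epsilon)}{\log(2+m/p)}\Big\}\Big),$$

*with absolute constants.*

### 5.2 Arbitrary Preconditioners

No processing of a square sketch alone can recover the spectral approximation used in [25].

**Theorem 9.** *Let $m\ge p\ge2$. For every possibly randomized rule that maps $Z$ to a positive definite matrix $\widehat H$,*

$$\inf_{H\succ0}\ \mathbb E\frac1{\kappa(\widehat H^{-1}H)}\le\frac{m-p+2}{m+1}.$$

### 5.3 Discussion

At $m=p$, Theorem 9 shows that the usual condition-number bound for preconditioned conjugate gradient cannot give fewer than order $\sqrt p$ iterations in the worst case. Path refinement needs only logarithmically many.

Several questions remain. We do not know whether the $\log p$ term is necessary at constant accuracy, and we do not claim that $\rho(\gamma)$ is the exact optimal rate. The hard instances of Theorem 6 are very ill-conditioned, so a bound on $\kappa(H)$ can change the trade-off. Extending path refinement to sparse sketches or row sampling is also open.

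## 6 Conclusion

One square Gaussian sketch supports refinement with logarithmically many Hessian-vector products in exact arithmetic, for every positive definite Hessian. Below that size, each missing row costs one product in the worst case. At every fixed oversampling ratio, the rate $p/m$ can be strictly improved in high dimension. For $p\ge8$ and accuracy $\epsilon\le1/p$, we have determined the trade-off between rows and products up to constants.

## Appendix A. Some Important Lemmas

For $z\in\mathbb C^6$, put $\sigma=z_3z_4+z_5z_6$ and $Q(z)=z_1z_2+\sigma$. For $h\in\mathbb C$, define

$$K_h(z)=(1+hz_1)(1+\bar hz_2)+|h|^2\sigma,\qquad M_h(z)=K_h(z)e^{-hz_1-\bar hz_2}.$$

The operator $K_h(\partial)$ is obtained by replacing each $z_i$ with $\partial_i$. The operator $M_h(\partial)$ is $K_h(\partial)$ followed by the substitution $(z_1,z_2)\mapsto(z_1-h,z_2-\bar h)$.

**Lemma 10.** *For a complex symmetric matrix $X$, let*

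$$\Delta_X(z)=\det\big((z_1I+X)(z_2I+\bar X)+\sigma I\big).$$

*If $\xi$ is a real standard Gaussian vector and $w\in\mathbb C$, then $\mathbb E\Delta_{X+w\xi\xi^T}=K_w(\partial)\Delta_X$.*

**Proof.** Both sides are polynomials in $z$, so we may assume $\Delta=\Delta_X(z)\ne0$. Put $U=z_1I+X$, $V=z_2I+\bar X$ and $J=(UV+\sigma I)^{-1}$, and choose $\eta$ with $\eta^2=-\sigma$. Then $\Delta$ is the determinant of the symmetric matrix $\left(\begin{smallmatrix}U&\eta I\\ \eta I&V\end{smallmatrix}\right)$. Its inverse has blocks

$$\Omega_{11}=VJ,\qquad\Omega_{22}=JU,\qquad\Omega_{21}=\Omega_{12}^T=-\eta J.$$

The determinant formula for a rank-two update gives

$$\Delta_{X+w\xi\xi^T}/\Delta=(1+w\xi^T\Omega_{11}\xi)(1+\bar w\xi^T\Omega_{22}\xi)-|w|^2(\xi^T\Omega_{12}\xi)^2.$$

By the Gaussian fourth-moment formula, its mean is

$$1+w\operatorname{tr}\Omega_{11}+\bar w\operatorname{tr}\Omega_{22}+|w|^2(I_1+I_2),$$

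where

$$I_1=\operatorname{tr}\Omega_{11}\operatorname{tr}\Omega_{22}-\operatorname{tr}(\Omega_{12}\Omega_{21}),\qquad
I_2=2\operatorname{tr}(\Omega_{11}\Omega_{22})-(\operatorname{tr}\Omega_{12})^2-\operatorname{tr}\Omega_{12}^2.$$

Differentiating the block determinant gives $\partial_1\Delta=\Delta\operatorname{tr}\Omega_{11}$, $\partial_2\Delta=\Delta\operatorname{tr}\Omega_{22}$ and $\partial_1\partial_2\Delta=\Delta I_1$. Also $\operatorname{tr}(\Omega_{11}\Omega_{22})=\operatorname{tr}J-\sigma\operatorname{tr}J^2$. Hence

$$I_2=2\operatorname{tr}J+\sigma\big((\operatorname{tr}J)^2-\operatorname{tr}J^2\big)=\frac{(2\partial_\sigma+\sigma\partial_\sigma^2)\Delta}{\Delta}.$$

On functions of $\sigma$, the operator $2\partial_\sigma+\sigma\partial_\sigma^2$ equals $\partial_3\partial_4+\partial_5\partial_6$. ∎

For an entire function $f=\sum_af_az^a$ on $\mathbb C^6$ and $t>0$, define the Bargmann–Fock norm [2]

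$$\|f\|_t^2=\sum_aa!\,t^{-|a|}|f_a|^2=\Big(\frac t\pi\Big)^6\int_{\mathbb C^6}|f(z)|^2e^{-t\|z\|^2}dz.$$

**Lemma 11.** *Let $t,t'>0$, let $\|f\|_t<\infty$, and let $k$ be a positive integer.*

1. *If $t'\ge t+k|h|^2$, then $\|M_h^kf\|_{t'}\le(t'/t)^3\|f\|_t$.*
2. *If $1/t\ge1/t'+|h|^2$, then $\|M_h(\partial)f\|_{t'}\le(t'/t)^3\|f\|_t$.*

**Proof.** Apply $|ab|\le(|a|^2+|b|^2)/2$ to the three products in $K_h$. This gives

$$|K_h(z)|\le1+\operatorname{Re}(hz_1+\bar hz_2)+\tfrac12|h|^2\|z\|^2.$$

Since $1+x\le e^x$, we get $|M_h(z)|^2\le e^{|h|^2\|z\|^2}$. Part 1 follows from the integral formula.

For part 2, use the pairing $\langle f,\psi\rangle=\sum_aa!f_a\psi_a$. The norm $\|f\|_t$ is the supremum of $|\langle f,\psi\rangle|/\|\psi\|_{1/t}$ over nonzero polynomials $\psi$. Taylor's theorem gives $\langle M_h(\partial)f,\psi\rangle=\langle f,M_h\psi\rangle$. By part 1, $\|M_h\psi\|_{1/t}\le(t'/t)^3\|\psi\|_{1/t'}$. The Cauchy–Schwarz inequality completes the proof. ∎

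Now assume $m>p$. Let $H=RR^T$ be the lower Cholesky factorization and put $L=R^{-1}C$. Then $L$ has the law in (F1), whatever $H$ is, and

$$R^Tv(c)=\big(I+LD(c)L^T\big)^{-1}\hat g,\qquad \hat g=R^{-1}g=R^Tv_*.\tag{5}$$

On the disc $|c|<N_p$, define the analytic functions

$$G_j=\frac1{y_j}-\frac1{y_{j-1}}=\frac c{N_jy_j},\qquad\beta_j=N_py_p+2\sum_{i=j}^{p-1}y_i,\qquad\theta_j=1-\beta_jG_j.$$

The identity $N_jy_j-N_{j+1}y_{j+1}=(1+c)y_j$ gives

$$\beta_j=N_py_p+\frac{2(N_jy_j-N_py_p)}{1+c}.$$

Comparing with (3), we find $1/w_j=1/G_j-\beta_j$, that is, $w_j=G_j/\theta_j$. Set

$$\Phi(c)=y_p^{N_p}\prod_{j=1}^{p-1}y_j^2\prod_{j=1}^p\theta_je^{\beta_jG_j},\qquad A(c)=\Phi(c)\operatorname{adj}\big(I+LD(c)L^T\big).$$

Every minor of $I+LDL^T$ is affine in each $w_j$, because $w_j$ multiplies a rank-one matrix. The factors $\theta_j$ therefore remove all poles. Thus $A$ and $\Phi\det(I+LDL^T)$ are analytic on $|c|<N_p$. Moreover, $A(0)=I$.

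**Lemma 12.** *Let $|c|<N_p$ and $\theta_j(c)\ne0$ for all $j$. Suppose that positive numbers $P_0,\dots,P_p$ satisfy $P_p>1$ and, for $1\le j\le p$,*

$$P_j|c|^2<N_j,\qquad (N_j+1)P_{j-1}\ge\frac{N_jP_j|1-c/N_j|^2}{1-P_j|c|^2/N_j}+2.\tag{6}$$

*Then*

$$\mathbb E\|A(c)\|_F^2\le\frac{\big(P_0(m+1)\big)^4}{\big((P_p-1)N_p|y_p|^2\big)^3}.$$

**Proof.** *Step 1: independent Gaussian columns.* Let $n_j=N_j+p-j$, so that $n_p=N_p$ and $n_j=n_{j+1}+2$. Take independent vectors $\xi_j\in\mathbb R^{n_1}$ that are standard Gaussian in their first $n_j$ coordinates and zero elsewhere.

Orthogonalize them in the order $p,p-1,\dots,1$. Given the vectors with larger indices, $\xi_j$ has $p-j$ independent standard Gaussian coefficients along their span. The squared length of its remainder is an independent $\chi^2_{N_j}$ variable. By (F1), we may therefore write $[\xi_1,\dots,\xi_p]=UL$, where $U$ has orthonormal columns.

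Let $X_j=\sum_{i\ge j}w_i\xi_i\xi_i^T$, viewed as an $n_j\times n_j$ matrix. Then $I+X_1$ is orthogonally similar to $\operatorname{diag}(I+LDL^T,I)$, so

$$\|\operatorname{adj}(I+LDL^T)\|_F\le\|\operatorname{adj}(I+X_1)\|_F.\tag{7}$$

Put $\Psi_j=\mathbb E\Delta_{X_j}$. Adding a zero row and column to $X$ multiplies $\Delta_X$ by $Q$. Lemma 10 gives

$$\Psi_p=K_{w_p}(\partial)Q^{N_p},\qquad\Psi_j=K_{w_j}(\partial)\big(Q^2\Psi_{j+1}\big).\tag{8}$$

For any square matrix $Y$, the derivative of $\det(YY^*+\sigma I)$ at $\sigma=0$ is $\|\operatorname{adj}Y\|_F^2$. Since $X_1$ is symmetric, it follows that

$$\mathbb E\|\operatorname{adj}(I+X_1)\|_F^2=\partial_3\partial_4\Psi_1(1,1,0,0,0,0).\tag{9}$$

*Step 2: recentering.* For $\alpha,\beta\in\mathbb C$, define

$$(\mathcal T_{\alpha,\beta}\Psi)(z)=e^{-\beta z_1-\bar\beta z_2}\,\Psi(z_1+\alpha,z_2+\bar\alpha,z_3,\dots,z_6).$$

Direct substitution gives

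$$\mathcal T_{\alpha,\beta+1/\alpha}(Q\Psi)=|\alpha|^2M_{1/\alpha}\,\mathcal T_{\alpha,\beta}\Psi.\tag{10}$$

Suppose $w=G/\theta$ with $\theta=1-\beta G$, so that $1+w\beta=1/\theta$. Moving $\mathcal T_{\alpha,\beta}$ past a differential operator replaces $(\partial_1,\partial_2)$ by $(\partial_1+\beta,\partial_2+\bar\beta)$. Hence $\mathcal T_{\alpha,\beta}K_w(\partial)=|\theta|^{-2}K_G(\partial)\mathcal T_{\alpha,\beta}$. Translating by $(-G,-\bar G)$ yields

$$\mathcal T_{\alpha-G,\beta}K_w(\partial)\Psi=|\theta e^{\beta G}|^{-2}M_G(\partial)\,\mathcal T_{\alpha,\beta}\Psi.\tag{11}$$

Apply (10) and (11) along (8), starting from $\mathcal T_{1/y_p,0}1=1$. Just before $K_{w_j}(\partial)$ is applied, the parameters are $(1/y_j,\beta_j)$. Just after, they are $(1/y_{j-1},\beta_j)$. Since $y_0=1$, collecting the scalar factors gives

$$f:=|\Phi|^2\,\mathcal T_{1,\beta_1}\Psi_1=M_{G_1}(\partial)M_{y_1}^2\cdots M_{G_{p-1}}(\partial)M_{y_{p-1}}^2M_{G_p}(\partial)M_{y_p}^{N_p}\,1,\tag{12}$$

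where the operators act from right to left. By (7) and (9), $\mathbb E\|A(c)\|_F^2$ is at most the coefficient of $z_3z_4$ in $f$.

*Step 3: norms.* Set

$$t_*=(P_p-1)N_p|y_p|^2,\qquad t_j=P_jN_j|y_j|^2,\qquad t_j'=\frac{t_j}{1-t_j|G_j|^2}.$$

Then $t_p=t_*+N_p|y_p|^2$ and $t_j|G_j|^2=P_j|c|^2/N_j$. Condition (6) says that $t_j'>0$ and $t_{j-1}\ge t_j'+2|y_{j-1}|^2$.

Apply Lemma 11 to (12) with the successive parameters $t_*,t_p,t_p',t_{p-1},\dots,t_1,t_1'$. The factors telescope, giving $\|f\|_{t_1'}\le(t_1'/t_*)^3$. The coefficient of $z_3z_4$ is at most $t_1'\|f\|_{t_1'}$. Finally, $t_1'\le t_0=P_0(m+1)$. ∎

Since $\theta_j(0)=1$, the condition $\theta_j(c)\ne0$ excludes only finitely many points from any compact subset of $|c|<N_p$.

**Lemma 13.** *Let $\zeta$ be an odd polynomial with $|\frac12+\zeta|<N_p$ on the closed unit disc and $\zeta(\omega_0)=\frac12$ for some $\omega_0\in(0,1)$. Suppose $\mathbb E\|A(c)\|_F^2\le K$ at all but finitely many points of the curve $c=\frac12+\zeta(\omega)$, $|\omega|=1$. Put $r=2\omega_0/(1+\omega_0^2)$. There is a function $\Gamma$ of $L$ such that*

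$$\mathbb E\Gamma\le\frac{Kr^2}{1-r^2},\qquad\operatorname{err}(v_T)^2\le\Gamma r^{2T}\quad\text{for all }g\ne0,\ T\ge1.$$

*If $\hat g$ is uniform on a sphere and independent of $L$, then $\mathbb E\operatorname{err}(v_T)^2\le r^{2T}\,\mathbb E\Gamma/p$.*

**Proof.** The function

$$\varphi(\omega)=\tfrac12+\zeta\Big(\frac{\omega_0-\omega}{1-\omega_0\omega}\Big)$$

is analytic near the closed unit disc and maps the unit circle onto the given curve. It satisfies $\varphi(0)=1$ and $\varphi(r)=0$.

Write $A(\varphi(\omega))=\sum_{k\ge0}A_k\omega^k$. Then $\sum_kA_kr^k=A(0)=I$, and Parseval's identity gives $\mathbb E\sum_k\|A_k\|_F^2\le K$.

By (5), near $c=1$ we have $A(c)\hat g=a(c)R^Tv(c)$, where $a=\Phi\det(I+LDL^T)$ is a scalar analytic function. Since $1-\varphi(\omega)=O(\omega)$, the vector $A_k\hat g$ lies in the complex span of $R^Td_1,\dots,R^Td_k$.

Taking real parts cannot increase the distance to $\hat g$, and $v_T$ minimizes the error over the real span. Therefore

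$$\operatorname{err}(v_T)\le\frac{\|\mathcal R_T\hat g\|}{\|\hat g\|},\qquad\mathcal R_T=\sum_{k>T}A_kr^k.$$

By Cauchy–Schwarz, $\|\mathcal R_T\|_F^2\le\Gamma r^{2T}$ with $\Gamma=\frac{r^2}{1-r^2}\sum_k\|A_k\|_F^2$. For uniform $\hat g$, the conditional mean of $\|\mathcal R_T\hat g\|^2/\|\hat g\|^2$ is $\|\mathcal R_T\|_F^2/p$. ∎

## Appendix B. Convergence Analysis of Path Refinement

**Proof of Theorem 2.** Here $N_p\ge100$. Take $\zeta(\omega)=\frac7{80}(6\omega+\omega^3)$. Since $\zeta(0.851)>\frac12$, we have $\omega_0<0.851$ and $r^2<0.975$.

Let $\omega=e^{i\vartheta}$, $c=\frac12+\zeta(\omega)$ and $x=\operatorname{Re}c$. Then $|\zeta|\le0.6125$, $|c|\le1.1125$, and

$$3|\zeta|^2-\operatorname{Re}\zeta^2=\Big(\frac7{80}\Big)^2(111-12\cos4\vartheta-\cos6\vartheta)<0.95.$$

Consequently, for $N\ge100$,

$$(1+2x)^2-8|c|^2=2-2\big(3|\zeta|^2-\operatorname{Re}\zeta^2\big)>0.1>8|c|^2/N.\tag{13}$$

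Choose every $P_j$ equal to $P=4/(1+2x)$. Then $P>1$, and both $P$ and $P/(P-1)$ are at most $5.2$. By (13), $P^2|c|^2(1+1/N)\le2$. This gives the first condition in (6). The second follows from

$$\begin{aligned}
&(NP+P-2)\Big(1-\frac{P|c|^2}N\Big)-NP\Big|1-\frac cN\Big|^2\\
&\qquad=P(1+2x)-2-P^2|c|^2-\frac{P(P-1)|c|^2}N\ \ge\ 2-P^2|c|^2\Big(1+\frac1N\Big)\ \ge\ 0.
\end{aligned}$$

For $N\ge100$, we also have $1-|c|/N\ge(1+\frac7{6N})^{-1}\ge(1+\frac1N)^{-7/6}$. Hence $|y_p|\ge(N_p/(m+1))^{7/6}$. Lemma 12 now gives

$$\mathbb E\|A(c)\|_F^2\le5.2^4(m+1)\Big(\frac{m+1}{N_p}\Big)^{10}.$$

Apply Lemma 13, using $r^2/(1-r^2)\le39$ and $39\cdot5.2^4<3\cdot10^4$. ∎

**Proof of Corollary 3.** Discard any rows beyond the first $p+99$, and put $k=(p+99-m)_+$. If $k\ge p$, eliminate all $p$ coordinates, which solves the system exactly.

Otherwise apply (4). The rows of $Z'$ are independent $N(0,H')$ vectors, and there are exactly $(p-k)+99$ of them. A product with $H'$ costs one product with $H$.

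Given an approximate solution $v'$ of the reduced system, return $v=(H_{11}^{-1}(g_1-H_{12}v'),\,v')$. Block elimination gives

$$\|v-v_*\|_H=\|v'-H'^{-1}g'\|_{H'},\qquad\|H'^{-1}g'\|_{H'}\le\|v_*\|_H.$$

Theorem 2 applies to the reduced system with $\mathbb E\Gamma\le3\cdot10^6(1+p/100)^{11}$. The result follows from Markov's inequality and $0.975\le e^{-1/40}$. ∎

**Proof of Theorem 4.** If $\Lambda>4$, then $\gamma>0.98>\rho(\gamma)$. Both error bounds follow from the proof of Theorem 2 and Lemma 13, because $(m+1)/N_p$ stays bounded.

Let $\Lambda\le4$, so that $b>\frac12$. Choose $b'\in(\frac12,b)$ with $(b'+\frac1{4b'})^{-2}\le\rho$. We use Lemma 13 with $\zeta(\omega)=b'\omega$, for which $r=(b'+\frac1{4b'})^{-1}$. It suffices to show that $\mathbb E\|A(c)\|_F^2=O(p)$ uniformly on the circle $|c-\frac12|=b'$.

Define

$$f_c(u)=2u^2-(1+2\operatorname{Re}c)u+|c|^2.$$

On the circle, $\int_0^1f_c=b'^2-\frac1{12}<1/\Lambda$. We can therefore fix $a\in(0,1)$ such that $\int_0^af_c<a^2/\Lambda$ on the whole circle.

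Consider the equation $u'=-f_c(u)$ with $u(0)=a$. Its solution stays at most one, because $f_c(1)=|1-c|^2\ge0$. It can reach zero only if $f_c>0$ on $[0,a]$. In that case, by Cauchy–Schwarz, the time needed is

$$\int_0^a\frac{du}{f_c(u)}\ge\frac{a^2}{\int_0^af_c}>\Lambda.$$

By compactness, the solutions on $[0,\Lambda]$ are bounded below by a positive constant independent of $c$.

Set $P_p=1/a$ and define $P_{p-1},\dots,P_0$ by equality in (6). In terms of $u_j=1/P_j$, this reads

$$u_{j-1}=\frac{(N_j+1)(u_j-|c|^2/N_j)}{N_j|1-c/N_j|^2+2(u_j-|c|^2/N_j)}=u_j-\frac{f_c(u_j)}{N_j}+O(N_j^{-2}),$$

uniformly for bounded $u_j$ and $c$. This is Euler's method up to second-order local errors. Its steps satisfy $1/N_j=O(1/p)$ and $\sum_j1/N_j\to\Lambda$.

By the discrete Gronwall inequality, the iterates converge to the solution uniformly in $c$. Thus, for large $p$, the $P_j$ are positive and uniformly bounded, and (6) holds. The quantities $|y_p|$ and $N_p/m$ are bounded below by positive constants. Lemma 12 gives the required $O(p)$ bound.

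It remains to prove $\rho(\gamma)<\gamma$. Put $u=\Lambda/2\in(0,2]$. Lambert's continued fraction [7] is

$$\coth u=\frac1u+\cfrac u{3+\cfrac{u^2}{5+\cfrac{u^2}{7+\cdots}}}.$$

Truncating after the $7$ gives an upper bound, so

$$\frac1\gamma=\frac{1+\coth u}2\le\frac12+\frac1{2u}+\frac{u(35+u^2)}{210+20u^2}.$$

On the other hand,

$$\frac1{\rho(\gamma)}=b^2+\frac12+\frac1{16b^2}=\frac12+\frac1{2u}+\frac{3+5u}{6(6+u)}.$$

Therefore

$$\frac1{\rho(\gamma)}-\frac1\gamma\ge\frac{630-210u-150u^2+64u^3-6u^4}{6(6+u)(210+20u^2)}.$$

The numerator decreases on $[0,2]$ and equals $26$ at $u=2$. ∎

**Proof of Corollary 5.** We have $\|Hv-g\|/\|g\|\le\sqrt{\kappa(H)}\operatorname{err}(v)$. Condition on the current iterate and apply Corollary 3 with $\epsilon=\eta_t/\sqrt{\kappa(H)}$. The loop terminates almost surely because $\Gamma$ is almost surely finite. Theorem 1 then applies. ∎

## Appendix C. Proofs of Theorems of Section 5

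For Theorems 6 and 7, we draw $H$ at random and bound the average success probability. Some fixed $H$ then satisfies the same bound. We condition on the algorithm's internal randomness.

We also treat the output as one more query and replace redundant queries by new ones. Thus there are $T+1$ linearly independent queries, whose span contains the output.

**Proof of Theorem 6.** Fix a unit vector $g$. Let $Y$ be a $p\times(p-1)$ standard Gaussian matrix and, for $\eta>0$, put

$$B^T=[Y,\ \eta g],\qquad H=YY^T+\eta^2gg^T.$$

Almost surely $B$ is invertible, and $B^{-T}g$ is the last coordinate vector divided by $\eta$. Hence, with $\tilde v=\eta^2v$,

$$\operatorname{err}(v)^2=\eta^{-2}\|Y^T\tilde v\|^2+(g^T\tilde v-1)^2.$$

Success therefore implies

$$\|Y^T\tilde v\|\le\eta,\qquad\|\tilde v\|\ge1-\epsilon.\tag{14}$$

Write $S=[S_1,s]$, so that $Z=S_1Y^T+\eta sg^T$. Let $\Pi$ project onto the row space of $S_1$, and condition on $S$ and $Y\Pi$. The sketch is now fixed. The Hessian is a fixed matrix plus

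$$X=Y(I-\Pi)Y^T\sim\mathcal W_p(\nu,I),\qquad\nu=p-1-m\ge T+1.$$

The algorithm thus makes adaptive queries to $X$. We may orthonormalize them to form the columns of $U=[u_1,\dots,u_{T+1}]$.

We use the Schur complement argument of [5]. Write $X=GG^T$, with $G$ a $p\times\nu$ standard Gaussian matrix, and put $h=G^Tu_1$. The first pivot is $u_1^TXu_1=\|h\|^2\sim\chi^2_\nu$, and

$$X-\frac{Xu_1u_1^TX}{u_1^TXu_1}=G\Big(I-\frac{hh^T}{\|h\|^2}\Big)G^T.$$

Given $h$ and the answer $Gh$, this matrix is standard Wishart on $u_1^\perp$ with $\nu-1$ degrees of freedom. By induction, $\det(U^TXU)$ is a product of independent $\chi^2_\nu,\dots,\chi^2_{\nu-T}$ variables. In particular, it is positive almost surely, and its law depends on neither $\eta$ nor the algorithm.

On the other hand, $X\preceq YY^T$ and (14) imply that, on success,

$$\det(U^TXU)\le\frac{\eta^2\|Y\|^{2T}}{(1-\epsilon)^2}.$$

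The law of $\|Y\|$ does not depend on $\eta$ either. The probability of this event therefore tends to zero as $\eta\to0$, uniformly over algorithms. ∎

**Proof of Theorem 7.** Fix $g\ne0$ and draw $H^{-1}\sim\mathcal W_p(p,I)$. Multiplying its density by the likelihood of the sketch gives

$$H^{-1}\mid Z\sim\mathcal W_p\big(m+p,\ (I+Z^TZ)^{-1}\big).$$

*One query.* Consider a system $(H,g)$ of dimension $q\ge4$ for which, given the observations so far, $\Theta=H^{-1}\sim\mathcal W_q(\nu,\Sigma)$ with $\nu\ge q$. Suppose $g$ and $\Sigma$ are known. Put

$$\mathcal E=g^T\Theta g,\qquad s=g^T\Sigma g.$$

Both are invariant under changes of basis. We may therefore assume that $\Sigma=I$ and that the query is the first coordinate vector. Write the answer as $h(1,z)$, where $z\in\mathbb R^{q-1}$.

Eliminating the first coordinate leaves $H'=\Theta_{22}^{-1}$ and $g'=g_2-zg_1$. Further queries to $H$ are equivalent to queries to $H'$.

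We have $z=-\Theta_{22}^{-1}\Theta_{21}$. By (F2), $h$ is independent of $(z,\Theta_{22})$, and this pair has density proportional to

$$(\det\Theta_{22})^{(\nu+1-q)/2}\exp\big(-\tfrac12\operatorname{tr}((I+zz^T)\Theta_{22})\big).$$

Thus the reduced system has the same form, with parameters $q-1$, $\nu+1$ and $\Sigma'=(I+zz^T)^{-1}$. The marginal density of $z$ is proportional to $(1+\|z\|^2)^{-(\nu+1)/2}$.

Let $u=\pm(1,z)/\sqrt{1+\|z\|^2}$, with an independent random sign. Its density on the sphere is proportional to $|u_1|^{\nu+1-q}$. The matrix $[-z,I]$ has kernel spanned by $u$ and row Gram matrix $I+zz^T$. Hence

$$s'=g'^T\Sigma'g'=s\Big(1-\frac{(u^Tg)^2}{\|g\|^2}\Big).$$

Under the uniform measure on the sphere, $a=u_1^2$ and $a'=(u^Tg)^2/\|g\|^2$ are exchangeable. The functions $\phi(a)=a^{(\nu+1-q)/2}$ and $\psi(a)=1/(1-a)$ are increasing. Integrating

$$(\phi(a)-\phi(a'))(\psi(a)-\psi(a'))\ge0$$

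shows that $\int\phi(a)\psi(a')\le\int\phi(a)\psi(a)$.

Under the actual law of $u$, we have $1-u_1^2\sim\mathrm{Beta}(\frac{q-1}2,\frac{\nu+2-q}2)$. Therefore, conditionally on the past,

$$\mathbb E\frac s{s'}\le\mathbb E\frac1{1-u_1^2}=\frac{\nu-1}{q-3}.\tag{15}$$

*Iteration.* Apply this step $k=T+1\le p/2$ times, starting from $q=p$ and $\nu_0=m+p$. Each factor in (15) is at most

$$\frac{m+3p/2}{p/4}=6+\frac{4m}p.$$

By block elimination, $\mathcal E_k$ is the least value of $\|v-v_*\|_H^2$ over the span of the queries. Thus $\operatorname{err}^2\ge\mathcal E_k/\mathcal E_0$. By (F2) and (15),

$$\mathbb E\frac{\mathcal E_0}{s_0}=\nu_0,\qquad\mathbb E\frac{s_0}{\mathcal E_k}=\frac{\mathbb E(s_0/s_k)}{\nu_0+k-2}\le\frac{(6+4m/p)^k}{\nu_0-1}.$$

Cauchy–Schwarz gives $\mathbb E(1/\operatorname{err})\le2(6+4m/p)^{k/2}$. Markov's inequality completes the proof. ∎

**Proof of Theorem 8.** Theorems 6 and 7 give

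$$T^*+1\ge(p-m)_+,\qquad T^*+1\ge\min\Big\{\frac p2,\ \frac{2\log(1/(3\epsilon))}{\log(6+4m/p)}\Big\}.$$

Since $\epsilon\le1/8$, these imply the lower bound.

For the upper bound, $p$ products always suffice. If $m\le16p$, use Corollary 3 with $\delta=1/3$ and $\log p\le\log(1/\epsilon)$.

If $m>16p$, put $a=2\sqrt{p/m}$. By (F3), $\kappa(W^{-1}H)\le((1+a)/(1-a))^2$ with probability at least $2/3$. Conjugate gradient preconditioned by $W$ then has error at most $2a^T$ after $T$ products [20, Section 5.1]. Finally, $\log(1/a)=\Theta(\log(2+m/p))$. ∎

**Proof of Theorem 9.** For $\beta\in\mathbb R^{p-1}$, take

$$H=\begin{pmatrix}I&\beta\\ \beta^T&1+\|\beta\|^2\end{pmatrix}.$$

Then $Z$ has the law of $[X,\ X\beta+\xi_0]$, with $X$ and $\xi_0$ independent and standard Gaussian. For $v_a=(-a,1)$, we have $v_a^THv_a=1+\|a-\beta\|^2$.

Let $\hat a$ minimize $v_a^T\widehat Hv_a$. Comparing the generalized Rayleigh quotients at $v_{\hat a}$ and $v_\beta$ gives

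$$\kappa(\widehat H^{-1}H)\ge1+\|\hat a-\beta\|^2.$$

Draw $\beta\sim N(0,s^2I)$. Its posterior is Gaussian with covariance $\Sigma_s=(X^TX+s^{-2}I)^{-1}$. Anderson's inequality [1] states that a Gaussian gives the largest mass to a symmetric convex set when the set is centered at its mean. Applying it to balls, with $\xi$ an independent standard Gaussian vector, we obtain

$$\mathbb E\frac1{\kappa(\widehat H^{-1}H)}\le\mathbb E\frac1{1+\xi^T\Sigma_s\xi}\ \xrightarrow[s\to\infty]{}\ \mathbb E\frac1{1+\xi^T(X^TX)^{-1}\xi}.$$

The last fraction is one minus the leverage score of the row $\xi^T$ after it is appended to $X$. The $m+1$ leverage scores are exchangeable and sum to $p-1$. The limit is therefore $1-(p-1)/(m+1)$. ∎
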